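# Sharp Time Estimates for Partial Ensemble Control of Bilinear Schrödinger Equations with Coupling Terms of Finite Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the time needed to prescribe, up to a small error, the populations of two levels throughout an ensemble $\psi'=(A+u(t)\alpha B)\psi$, $\alpha\in[0,1]$, when no bound is put on the control. We assume that the two levels are simple, isolated, coupled and non-resonant, that $B$ has finite spectrum, and that $A$ is bounded or is a regular bounded perturbation of an operator commuting with $B$. The worst-case time over $L$-Lipschitz targets is then of exact order $\sqrt{L/\log L}$ as $L\to\infty$. We also find the optimal convergence rate for Hölder targets of exponent less than $1/4$. Two examples with bounded operators show that the hypothesis on the spectrum of $B$ cannot be removed. In the first one, every continuous target is approached in time $\pi/2$. In the second one, the time grows at least linearly in $L$.

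## I. INTRODUCTION

### A. Control of quantum ensembles

A field applied to a sample seldom reaches all of its molecules with the same strength. The usual model is the family of equations

$$\frac{d\psi}{dt}=A\psi+u(t)\,\alpha B\psi,\qquad \alpha\in[0,1],\tag{1}$$

in which a single real control $u$ has to serve every $\alpha$.

Li and Khaneja [2] showed that Lie brackets and polynomial approximation make such families of spins approximately controllable. Chambrion [1] carried this idea over to infinite dimension. He proved that, under a non-resonance condition, the moduli of the entries of the propagator between two coupled eigenstates can follow any continuous unitary profile issued from the identity. Ensembles with dispersion in the drift are treated in [3]–[6].

The conclusion of [1] points out that its construction converges very slowly, and blames the use of Lie brackets. The purpose of this note is to measure how much any other strategy could gain.

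### B. Minimal time

If $|u|\le\delta$, the propagator at time $T$ is $\delta T\|B\|$-Lipschitz in $\alpha$. Resolving details of size $1/L$ then takes a time at least of order $L/\delta$. This obstruction disappears with the bound on $u$, and we ask what remains.

For a single system, the minimal time with unconstrained controls has been studied in [7], [8] and recently in [9], [10]. It can vanish in infinite dimension [11]. Time-optimal pulses separating two spins are computed in [12]. In magnetic resonance, pulses that select a range of $\alpha$ are designed by exchanging the roles of the drift and the field [13]. We know of no earlier determination of the worst-case time over a regularity class of targets for (1) with unconstrained controls.

### C. Framework and notations

Let $H$ be a separable Hilbert space, with scalar product linear in the second variable. The operators $A$ and $B$ are skew-adjoint, and $B$ is bounded. For $u$ in $L^1([0,T],\mathbf R)$, the propagator of (1) is written $\Upsilon^{u,\alpha}_T$.

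**Assumption 1.**

1. $\lambda_1<\lambda_2$ are simple isolated eigenvalues of $\mathrm iA$, with unit eigenvectors $\phi_1,\phi_2$;
2. $\langle\phi_1,B\phi_2\rangle\neq0$;
3. $2\lambda_1-\lambda_2$ and $2\lambda_2-\lambda_1$ are not in the spectrum of $\mathrm iA$.

This is a non-degenerate case of [1, Assumption 1].

**Assumption 2.**

1. The spectrum of $B$ is finite;
2. $A=A_0+A_1$, where $A_0$ and $A_1$ are skew-adjoint, $A_1$ is bounded, and every $e^{tA_0}$ commutes with $B$;
3. $e^{tA_1}$ preserves the domain of $\Omega=|A_0|^{1/2}$, and $\|\Omega e^{tA_1}\psi\|\le\|\Omega\psi\|+Kt\|\psi\|$ on this domain, for some $K$ and all $t\ge0$.

If $A$ is bounded, the last two items hold with $A_0=0$. In particular, every finite dimensional system satisfies Assumption 2. A Schrödinger operator with continuous spectrum is given in Section VI.

Let $\pi_2$ be the orthogonal projection on $\mathcal L_2=\mathrm{span}(\phi_1,\phi_2)$. A *target* is a continuous curve $\hat\Upsilon:[0,1]\to U(\mathcal L_2)$ with $\hat\Upsilon^0=\mathrm{Id}$. We denote by $T_\varepsilon(\hat\Upsilon)$ the infimum of the times $T$ for which some $u$ in $L^1([0,T],\mathbf R)$ achieves the conclusion of [1, Proposition 1]:

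$$\Big||\langle\phi_j,\Upsilon_T^{u,\alpha}\phi_k\rangle|-|\langle\phi_j,\hat\Upsilon^\alpha\phi_k\rangle|\Big|<\varepsilon\qquad(\alpha\in[0,1],\ j,k\in\{1,2\}).$$

Finally, $\mathcal T_\varepsilon(L)$ is the supremum of $T_\varepsilon(\hat\Upsilon)$ over the targets that are $L$-Lipschitz in operator norm.

### D. Main results

**Proposition 1.** *Let Assumptions 1 and 2 hold. There exist $c,C>0$, depending only on the system, such that for every $\varepsilon$ in $(0,1/4]$ and every $L$ larger than some $L_0(\varepsilon)$,*

$$c\sqrt{\frac{L}{\log L}}\le\mathcal T_\varepsilon(L)\le C\sqrt{\frac{L}{\log L}}.$$

The next statement concerns the convergence toward a fixed target.

**Proposition 2.** *Let Assumptions 1 and 2 hold.*

1. *For every $s$ in $(0,1/2)$, there exist an $s$-Hölder target and $c>0$ such that, for all small $\varepsilon$,*
$$T_\varepsilon(\hat\Upsilon)\ge c\,\frac{\varepsilon^{1-1/(2s)}}{\sqrt{\log(1/\varepsilon)}}.$$
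2. *If $s<1/4$, every $s$-Hölder target satisfies the reverse inequality for small $\varepsilon$, with another constant. For the spin $1/2$ of Section VI-A, this holds for all $s<1/2$.*
3. *For every nonincreasing $F:(0,1)\to\mathbf R$, some target satisfies $T_\varepsilon(\hat\Upsilon)\ge F(\varepsilon)$ for all small $\varepsilon$.*

Both inequalities of Proposition 1 can fail when $B$ has a continuous spectrum.

**Proposition 3.** *There exist bounded operators $B$, $A^{\rm fast}$ and $A^{\rm slow}$ such that $(A^{\rm fast},B)$ and $(A^{\rm slow},B)$ satisfy Assumption 1 with the same $\lambda_1,\phi_1,\lambda_2,\phi_2$, and*

1. *for $A^{\rm fast}$, $T_\varepsilon(\hat\Upsilon)\le\pi/2$ for every target and every $\varepsilon>0$;*
2. *for $A^{\rm slow}$, $\mathcal T_{1/4}(L)\ge cL$ for some $c>0$ and all large $L$.*

With respect to [1], these results show that

- under Assumptions 1 and 2, some targets are approached slowly whatever the strategy and the strength of the field;
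- under the same assumptions, the order of the optimal time in $L$, logarithm included, does not depend on the system;
- in general, this order cannot be read from the compressions of $A$ and $B$ on $\mathcal L_2$, on which the controls of [1] are designed.

Several ideas are borrowed. The lower bounds use Maurey's empirical method [14] in the form of a random product formula [15]–[17]. In [15], product formulas already serve to count reachable states. The logarithmic gain in the upper bounds is inspired by Lupanov's synthesis of Boolean circuits [18] and by the covering codes of [19].

### E. Content of the paper

Section II introduces a relaxed system. The lower bounds of Propositions 1 and 2 are proved in Section III, and the upper bounds in Section IV. Section V proves Proposition 3. Section VI treats the spin $1/2$ and a molecular model.

## II. PRELIMINARIES

### A. Notations

The letters $c,C$ denote positive constants that may change from line to line. For $z$ in $\mathbf C$, we define, in the basis $(\phi_1,\phi_2)$,

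$$M(z)=\begin{pmatrix}0&-\bar z\\ z&0\end{pmatrix},\qquad R(z)=e^{M(z)}.$$

The entries of a target have the same moduli as those of $R(\theta(\alpha))$ for a unique $\theta:[0,1]\to[0,\pi/2]$, which we call its *angle*. One has $\theta(0)=0$ and $|\theta(\alpha)-\theta(\alpha')|\le\frac\pi2\|\hat\Upsilon^\alpha-\hat\Upsilon^{\alpha'}\|$.

We say that $Z$ in $U(H)$ *acts as* $Y$ in $U(\mathcal L_2)$ *with error* $\eta$ if $\|Z\pi_2-Y\pi_2\|\le\eta$. Errors add under composition.

The Wiener norm of $f(x)=\hat\sigma(x)=\int e^{\mathrm ixv}\sigma(v)\,dv$ is $\|f\|_W=\|\sigma\|_{L^1}$. It is invariant under dilations. For a periodic sequence, $\|\cdot\|_W$ is the sum of the moduli of the Fourier coefficients. In both cases $\|\cdot\|_\infty\le\|\cdot\|_W$.

### B. A relaxed system

Only Assumption 2.2 is used here. Let $A_1(x)=e^{-xB}A_1e^{xB}$, a bounded Lipschitz function of $x$. With $v(t)=\int_0^tu$, one has $\Upsilon^{u,\alpha}_t=e^{\alpha v(t)B}Z_t$, where

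$$Z_t'=\big(A_0+A_1(\alpha v(t))\big)Z_t,\qquad Z_0=\mathrm{Id}.\tag{2}$$

A *relaxed control* is a family $(\mu_t)$ of probability measures on $\mathbf R$, piecewise continuous in total variation. For $x\ge0$, let $Z(x)$ be the final propagator of

$$\psi'=\Big(A_0+\int A_1(xv)\,\mu_t(dv)\Big)\psi.\tag{3}$$

The map $x\mapsto Z(x)$ is *realizable in time $T$* if it comes from a relaxed control of duration at most $T$. Concatenation multiplies the maps and adds the times. By dilating the measures, $x\mapsto Z(2^jx)$ is realizable in the same time as $Z$.

The following lemma is a uniform version of a classical relaxation, see [7], [8].

**Lemma 4.** *If $Z$ is realizable in time $T$, then $\alpha\mapsto Z(\alpha)\pi_2$ is a uniform limit on $[0,1]$ of maps $\alpha\mapsto\Upsilon^{u,\alpha}_{T'}\pi_2$, with $T'\le T$ and $u$ piecewise constant.*

*Proof:* By Duhamel's formula, a perturbation of the generator changes the propagator by at most the time integral of its norm. Since $A_1(\cdot)$ is bounded and Lipschitz, we may assume that $\mu_t$ is piecewise constant and finitely supported.

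Consider an interval of length $h$ on which $\mu_t=\sum_l p_l\delta_{v_l}$. By Trotter's formula, $\big(\prod_l e^{hp_l(A_0+A_1(\alpha v_l))/n}\big)^n$ converges strongly to the propagator of (3) with $x=\alpha$. These products are Lipschitz in $\alpha$ uniformly in $n$, so the convergence on $\mathcal L_2$ is uniform in $\alpha$.

The products are propagators of (2) with $v$ piecewise constant. Approximate $v$ in $L^1$ by continuous piecewise affine functions vanishing at both ends, and take $u=v'$. ∎

## III. LOWER ESTIMATES

### A. Counting the reachable profiles

This section uses only Assumption 2 and the fact that $\phi_1$ belongs to $D(A)\subset D(\Omega)$.

**Proposition 5.** *There exists $c>0$ with the following property. Let $n\ge2$, $\eta\in(0,1/4]$, $\alpha_k=(2k-1)/(2n)$ and $a_k\in\mathbf R$ for $1\le k\le n$. Then there exists $e$ in $\{0,1\}^n$ such that every control satisfying*

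$$\Big||\langle\phi_2,\Upsilon^{u,\alpha_k}_T\phi_1\rangle|-a_k-4\eta e_k\Big|\le\eta\qquad(1\le k\le n)\tag{4}$$

*has a duration $T$ with*

$$T+1\ge c\,\eta\sqrt{\frac n{\log(n/\eta)}}.\tag{5}$$

*Proof:* Assume that every $e$ is achieved by a control of duration at most $T$. It suffices to prove (5) for this $T$, and we may assume $T\le n$. Set $w=\|A_1\|$ and $m=1+\lfloor128\,T^2w^2/\eta^2\rfloor$.

*Sampling.* Consider a control of duration $T'\le T$. Cut $[0,T']$ into $m$ intervals of length $h=T'/m$, and draw independent times $t_1,\dots,t_m$, with $t_l$ uniform in the $l$-th interval.

By (2), $\Upsilon^{u,\alpha}_{T'}=e^{\alpha v(T')B}e^{T'A_0}U$, where $U$ is the propagator of

$$Q(t)=e^{-tA_0}A_1(\alpha v(t))e^{tA_0}.$$

Put $\tilde U=e^{hQ(t_m)}\cdots e^{hQ(t_1)}$. On the $l$-th interval, both the exact propagator and $\mathbf E\,e^{hQ(t_l)}$ are contractions within $h^2w^2/2$ of $\mathrm{Id}+\int Q$. By independence, $\|\mathbf E\tilde U-U\|\le T^2w^2/m$. As $U$ and $\tilde U$ are unitary,

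$$\mathbf E\|\tilde U\phi_1-U\phi_1\|^2=2\,\mathrm{Re}\langle U\phi_1,(U-\mathbf E\tilde U)\phi_1\rangle\le\frac{2T^2w^2}m\le\Big(\frac\eta8\Big)^2.$$

Average this inequality over $\alpha_1,\dots,\alpha_n$. For some choice of the $t_l$, the vectors $\Upsilon^{u,\alpha_k}_{T'}\phi_1$ are within $\eta/8$, in quadratic mean over $k$, of

$$K_me^{hA_1}K_{m-1}\cdots K_1e^{hA_1}K_0\,\phi_1,\qquad K_l=e^{s_lA_0}e^{\alpha_ky_lB}.\tag{6}$$

Here $s_l=t_{l+1}-t_l$ and $y_l=v(t_{l+1})-v(t_l)$, with $t_0=0$ and $t_{m+1}=T'$.

*Rounding.* Write $B=\mathrm i\sum_{j=1}^db_jP_j$ with spectral projections $P_j$. Then

$$e^{\alpha_ky_lB}=\sum_je^{\mathrm i(2k-1)\vartheta_{lj}}P_j,\qquad\vartheta_{lj}=\frac{y_lb_j}{2n}\bmod2\pi.$$

Thus, however large $u$ is, (6) is described by at most $Cm$ parameters $h,s_l,\vartheta_{lj}$ in $[0,n+2\pi]$. Round them down to multiples of a number $\zeta>0$.

By Assumption 2.3, every intermediate vector $\psi$ in (6) satisfies $\|\Omega\psi\|\le\|\Omega\phi_1\|+KT$. Moreover, $\|(e^{sA_0}-\mathrm{Id})\psi\|\le\sqrt{2|s|}\,\|\Omega\psi\|$. Replacing the factors one by one, from left to right, moves (6) by at most

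$$(m+1)\Big(w\zeta+2n\zeta+\sqrt{2\zeta}\,\big(\|\Omega\phi_1\|+KT\big)\Big).$$

Since $m\le C(n/\eta)^2$ and $n/\eta\ge8$, this is at most $\eta/8$ for $\zeta=(\eta/n)^C$ with $C$ large.

*Counting.* We have obtained a set of at most $(n/\eta)^{Cm}$ points $q$ of $\mathbf R^n$ such that every vector

$$p=\big(|\langle\phi_2,\Upsilon_{T'}^{u,\alpha_k}\phi_1\rangle|\big)_{k\le n},\qquad T'\le T,$$

is within $\eta/4$ of some $q$ in quadratic mean. Then $|p_k-q_k|\ge\eta$ for at most $n/16$ indices. At the other indices, (4) gives $|q_k-a_k-4\eta e_k|<2\eta$, so that $e_k=1$ exactly when $q_k>a_k+2\eta$.

Hence each $q$ serves at most $\sum_{j\le n/16}\binom nj\le2^{n/2}$ patterns $e$. It follows that $(n/\eta)^{Cm}\ge2^{n/2}$. Since $m\le C(T+1)^2/\eta^2$, this is (5). ∎

### B. Slow targets

Let $\Lambda(y)=\max(0,1-|y|)$.

*Proof (Proposition 1, lower bound):* Take $n=\lfloor L/\pi\rfloor$, $\eta=1/4$, $a_k=0$, and let $e$ be given by Proposition 5. The target $R(\theta)$ with

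$$\theta(\alpha)=\frac\pi2\sum_ke_k\Lambda(2n\alpha-2k+1)$$

is $L$-Lipschitz. A control that approaches it within $\varepsilon\le1/4$ satisfies (4), and (5) concludes. ∎

*Proof (Proposition 2, items 1 and 3):* Let $r_j\ge0$ with $\sum_{j\ge1}r_j\le1/2$. Consider the target $R(\arcsin p)$, where

$$p(\alpha)=\sum_{j\ge1}r_j\sum_{k=1}^{2^j}e_{jk}\,\Lambda(2^{j+1}\alpha-2k+1).$$

The terms of index larger than $j$ vanish at the points $(2k-1)2^{-j-1}$. We may therefore choose $(e_{jk})_k$ by induction on $j$, using Proposition 5 with $n=2^j$, $\eta=r_j/4$, and $a_k$ the sum of the previous terms at $\alpha_k$. Whenever $r_j>0$, this gives

$$T_\varepsilon(\hat\Upsilon)+1\ge c\,r_j\sqrt{\frac{2^j}{\log(2^{j+2}/r_j)}}\qquad\text{for all }\varepsilon\le r_j/4.\tag{7}$$

For item 1, take $r_j=c_s2^{-sj}$ with $c_s$ small. Then

$$|p(\alpha)-p(\alpha')|\le\sum_jr_j\min(1,2^{j+1}|\alpha-\alpha'|)\le C|\alpha-\alpha'|^s,$$

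so the target is $s$-Hölder. Apply (7) with the largest $j$ such that $r_j\ge4\varepsilon$.

For item 3, take $r_{j_l}=2^{-l-1}$ for $l\ge1$, and $r_j=0$ otherwise. Choose $j_1<j_2<\cdots$ so that the right-hand side of (7) at $j=j_l$ exceeds $1+F(2^{-l-4})$. Then $T_\varepsilon(\hat\Upsilon)\ge F(\varepsilon)$ on each interval $(2^{-l-4},2^{-l-3}]$. ∎

## IV. UPPER ESTIMATES

### A. Result and heuristic of the proof

Assumptions 1 and 2 hold throughout this section.

**Proposition 6.** *For every $\gamma>0$, there exists $C$ with the following property. Let $\omega$ be the modulus of continuity of the angle of a target $\hat\Upsilon$, let $N=2^I$ with $I\ge1$ an integer, and let $\tau\ge1$. If $\varepsilon>3\omega(1/N)+CN^\gamma/\tau$, then*

$$T_\varepsilon(\hat\Upsilon)\le C\sum_{m=0}^I\omega(2^{-m})\sqrt{\frac{2^m}{m+1}}+CN^\gamma\tau.\tag{8}$$

*Proof (upper bounds of Propositions 1 and 2, spin $1/2$ excepted):* For an $L$-Lipschitz target, $\omega(h)\le\frac\pi2\min(1,Lh)$, so the sum in (8) is at most $C\sqrt{L/\log L}$. Take $\gamma=1/16$, $L^2\le N<2L^2$ and $\tau=L^{1/4}$. The last term of (8) is $O(L^{3/8})$, and every $\varepsilon\ge CL^{-1/8}$ is allowed.

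For an $s$-Hölder target with $s<1/4$, take $\gamma<1/4-s$ and $\tau=N^{s+\gamma}$. A value of $N$ of order $\varepsilon^{-1/s}$ is allowed. The right-hand side of (8) is at most $CN^{1/2-s}/\sqrt{\log N}+CN^{s+2\gamma}$, and the first term dominates. ∎

To prove Proposition 6, we first build a pulse that acts essentially as $R(f(x))$ in a time of order $\|f\|_W$. Used directly on a bounded $L$-Lipschitz angle, it only gives $\sqrt L$. However, a rotation by an integer multiple of $\pi/2$ extracts the parity of that integer, and this produces pseudo-random signs at little cost. We multiply the target by such signs and keep mainly the largest Fourier coefficients. These are $\sqrt{\log L}$ times larger than the typical ones, which accounts for the gain.

### B. Averaging estimates

Let $\mathcal W$ be the space of complex functions with finite Wiener norm and support in $[1/4,4]$.

**Lemma 7.** *Let $x_1\ge4$. There exist $x_2\ge x_1$, $C>0$ and a linear map $f\mapsto f^\sharp$ defined on $\mathcal W$, with $f^\sharp=f$ on $[0,x_1]$ and $f^\sharp=0$ on $[x_2,\infty)$, such that the following holds. For every $f$ in $\mathcal W$ and $\tau\ge1$, some map $Z$ is realizable in time $C(\|f\|_W+\tau)$ and, for all $x\ge0$,*

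$$Z(x)\ \text{ acts as }\ D(x)R(f^\sharp(x))\ \text{ with error }\ C(1+\|f\|_\infty)^2/\tau.$$

*Here $D(x)$ is a diagonal unitary matrix, which is scalar for $x\ge1/4$.*

*Proof:* *A perturbed drift.* As $B$ has finite spectrum, $A_1(x)=\sum_\nu e^{\mathrm i\nu x}G_\nu$, with finitely many real $\nu$ and bounded $G_\nu$.

Fix $\kappa$ in $(0,1)$ so small that Assumption 1 persists, with uniform spectral gaps, under all skew-adjoint perturbations of $A$ of norm at most $2\kappa\|A_1\|$. Let $\tilde A=A+\kappa(G_0-A_1)$, with perturbed eigenvalues $\tilde\lambda_j$ and unit eigenvectors $\tilde\phi_j$. Put $\Delta=\tilde\lambda_2-\tilde\lambda_1$ and $h_\nu=\langle\tilde\phi_2,G_\nu\tilde\phi_1\rangle$. Differentiating $A_1(x)$ at $0$ gives

$$\sum_\nu\mathrm i\nu\langle\phi_2,G_\nu\phi_1\rangle=\langle\phi_2,[A,B]\phi_1\rangle=\mathrm i(\lambda_1-\lambda_2)\langle\phi_2,B\phi_1\rangle\ne0.$$

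Hence, for $\kappa$ small, $h_\nu\ne0$ for some $\nu\ne0$. Let $\nu_*$ be such a frequency of largest modulus.

*The shape of the pulse.* Define

$$\mathcal Sg(x)=\sum_{0<\nu/\nu_*<1}\frac{h_\nu}{h_{\nu_*}}\,g\Big(\frac\nu{\nu_*}x\Big).$$

This operator is bounded for $\|\cdot\|_W$ and $\|\cdot\|_\infty$. For some $r'\ge r>1$, it sends functions supported in $[a,b]\subset(0,\infty)$ to functions supported in $[ra,r'b]$. Fix $k$ with $r^k\ge4x_1$ and set

$$g=\sum_{l=0}^{k-1}(-\mathcal S)^lf,\qquad f^\sharp=g+\mathcal Sg=f-(-\mathcal S)^kf.$$

Then $f^\sharp$ has the required properties. Define $\sigma$ by $\hat\sigma(y)=g(y/\nu_*)/h_{\nu_*}$, and let

$$V(x)=\int A_1(xv)\sigma(v)\,dv=\sum_\nu\hat\sigma(\nu x)G_\nu.$$

We have $\int\sigma=0$, $\|\sigma\|_{L^1}\le C\|f\|_W$ and $\|V(x)\|\le C\|f\|_\infty$. Since $g$ vanishes on $(-\infty,1/4]$,

$$\langle\tilde\phi_2,V(x)\tilde\phi_1\rangle=f^\sharp(x)\qquad(x\ge0),\tag{9}$$

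and $V(x)=0$ for $0\le x\le x_0:=|\nu_*|/(4\max|\nu|)$. Note that $x_0\le1/4$.

*A positive background.* We need a probability density that dominates $\sigma$. Let $\rho_0$ be an even probability density with $\rho_0(v)\ge c/(1+v^2)$ and $\hat\rho_0(y)=0$ for $|y|\ge x_0\min_{\nu\ne0}|\nu|$. The convolution of a Fejér kernel with a Cauchy density will do. Leaving aside the trivial case $f=0$, put $\rho=|\sigma|*\rho_0/\|\sigma\|_{L^1}$.

The support of $\hat\sigma$ lies in a fixed compact set, so $\sigma=\sigma*\varphi$ for a fixed Schwartz function $\varphi$. As $|\varphi|\le C\rho_0$,

$$|\sigma|\le C\|f\|_W\,\rho.\tag{10}$$

The operator $E(x)=\int A_1(xv)\rho(v)\,dv-A_1$ has norm at most $2\|A_1\|$. It equals $G_0-A_1$ for $x\ge x_0$.

*The control.* Replace $\tau$ by $\tau+C\|f\|_W$, with $C$ large. We use three stages, each parametrized by $t$ in $[0,\tau]$. The first one is $\mu_t=(1-\kappa t/\tau)\delta_0+(\kappa t/\tau)\rho$, and the third one is the first run backward. The second one is

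$$\mu_t=(1-\kappa)\delta_0+\kappa\rho+\frac2\tau\,\mathrm{Re}\big(e^{-\mathrm i\Delta t}\sigma\big),$$

which is a probability measure by (10). The generators of the first two stages are

$$A+\frac{\kappa t}\tau E(x)\qquad\text{and}\qquad A+\kappa E(x)+\frac1\tau\big(e^{-\mathrm i\Delta t}V(x)-e^{\mathrm i\Delta t}V(x)^*\big).$$

*The first and third stages.* This is the adiabatic theorem [20], whose proof we recall for uniformity. Let $\mathsf H(s)=\mathrm i(A+s\kappa E(x))$ for $s$ in $[0,1]$. Let $(\lambda(s),\phi(s))$ be its eigenpair issued from $(\lambda_j,\phi_j)$, normalized by $\langle\phi,\phi'\rangle=0$, and let $\zeta\perp\phi$ solve $(\mathsf H-\lambda)\zeta=\phi'$. The gaps being uniform, $\zeta$ and $\zeta'$ are bounded independently of $x$ and $f$.

The function $e^{-\mathrm i\tau\int_0^s\lambda}(\phi+\mathrm i\zeta/\tau)$ solves $\psi'=-\mathrm i\tau\mathsf H\psi$ up to a term of norm $\|\zeta'\|/\tau$. Hence, up to phases and errors $C/\tau$, the first stage sends $\phi_j$ to $\phi(1)$ and the third stage sends it back.

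If $x<x_0$, then $V(x)=0$ and the second stage multiplies $\phi(1)$ by a phase. Since $f^\sharp(x)=0$, this settles the case $x<x_0$. If $x\ge x_0$, then $\phi(1)$ is proportional to $\tilde\phi_j$, and the phases do not depend on $x$.

*The second stage, for $x\ge x_0$.* We average as in [1], [21]. The propagator is $e^{t\tilde A}U(t)$, where $U'=QU/\tau$, $\|Q\|\le2\|V\|$ and, with $\mathsf H=\mathrm i\tilde A$,

$$Q(t)\tilde\phi_j=e^{\mathrm it(\mathsf H-\tilde\lambda_j-\Delta)}V\tilde\phi_j-e^{\mathrm it(\mathsf H-\tilde\lambda_j+\Delta)}V^*\tilde\phi_j.$$

Among the four numbers $\tilde\lambda_j\pm\Delta$, two are the simple isolated eigenvalues $\tilde\lambda_1,\tilde\lambda_2$, and the other two lie outside the spectrum of $\mathsf H$. Let $\tilde M$ have matrix $M(f^\sharp(x))$ in $(\tilde\phi_1,\tilde\phi_2)$. By (9) and the spectral theorem, $\Xi(t)=\int_0^t(Q-\tilde M)$ has norm at most $C\|V\|$ on $\mathrm{span}(\tilde\phi_1,\tilde\phi_2)$, for all $t$.

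With $y(t)=e^{t\tilde M/\tau}\tilde\phi_j$,

$$U(\tau)^{-1}y(\tau)-\tilde\phi_j=-\frac1\tau\int_0^\tau U^{-1}\,\Xi'\,y\,dt.$$

An integration by parts bounds this by $C\|V\|(1+3\|V\|)/\tau$.

Thus, for $x\ge x_0$, the three stages act as $D_2R(f^\sharp(x))D_1$ with the announced error, where $D_1,D_2$ are diagonal and independent of $x$. Free evolutions of length at most $2\pi/(\lambda_2-\lambda_1)$, placed before and after, turn $D_1$ and $D_2$ into scalars. ∎

A commutator removes the difference between $f^\sharp$ and $f$, and also performs the parity extraction.

**Lemma 8.** *Let $F,\beta$ be real functions in $\mathcal W$, with $\beta\in\frac\pi2\mathbf Z$ wherever $F\ne0$, and let $\tau\ge1$. Some map realizable in time $C(\|F\|_W+\|\beta\|_W+\tau)$ acts, for all $x\ge0$, as*

$$D(x)\,R\big((1-\cos2\beta(x))F(x)\big)$$

*with error $C(1+\|F\|_\infty+\|\beta\|_\infty)^2/\tau$, where $D$ is as in Lemma 7.*

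*Proof:* Apply Lemma 7 to $\pm F$ with $x_1=4$. This yields a number $x_2$ and functions $\pm F^\sharp$. Apply it to $\pm\mathrm i\beta$ with $x_2$ in place of $x_1$, which yields functions $\pm b$. Concatenate the four pulses.

For $x<1/4$, all four act as diagonal matrices. For $x\ge1/4$, their product acts as a scalar times $R(F^\sharp)R(b)R(-F^\sharp)R(-b)$.

This commutator is the identity on $[4,x_2]$, where $b=0$, and on $[x_2,\infty)$, where $F^\sharp=0$. On $[1/4,4]$ it is $R(F)R(\mathrm i\beta)R(-F)R(-\mathrm i\beta)$, which is the identity where $F=0$. Since $M(1)$ and $M(\mathrm i)$ anticommute, one has $R(\mathrm i\beta)M(1)R(-\mathrm i\beta)=\cos(2\beta)M(1)$ for $\beta$ in $\frac\pi2\mathbf Z$. The formula follows. ∎

### C. A decomposition of bounded sequences

We use two classical inequalities, valid for $p\ge2$.

- (Bonami, see [22, Theorem 9.21].) A real polynomial $P$ of degree at most $d$ in independent uniform signs satisfies $\|P\|_p\le(p-1)^{d/2}\|P\|_2$.
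- (Marcinkiewicz–Zygmund.) The mean of $m$ independent copies of a real random variable $Y$ is within $C_p\|Y\|_p/\sqrt m$ of $\mathbf EY$ in $L^p$.

**Lemma 9.** *For every $\gamma>0$, there exists $C$ such that the following holds. For every $n\ge2$ and $g:\{1,\dots,n\}\to[-1,1]$, there exist $m\le Cn^\gamma$, real periodic sequences $F_1,\dots,F_m$ and integer periodic sequences $s_1,\dots,s_m$ with*

$$\Big|g(k)-\sum_{l=1}^m\big(1-(-1)^{s_l(k)}\big)F_l(k)\Big|\le\frac14\qquad(1\le k\le n),\tag{11}$$

$$\sum_{l=1}^m\|F_l\|_W\le C\sqrt{\frac n{\log n}},\qquad\|F_l\|_\infty\le1,\qquad\|s_l\|_W\le Cn^\gamma.$$

*Proof:* Fix an even integer $p\ge4/\gamma$ and let

$$q=\max\Big(1,\Big\lfloor\frac{\log n}{p\log(8ep)}\Big\rfloor\Big),\qquad\Theta=(8ep)^q.$$

Then $q$ is of order $\log n$, $q\le n/2$, and $\Theta\le Cn^{1/p}$.

*A nonlinear filter.* Let $\xi$ be uniform in $\{\pm1\}^n$. For $r$ in $\mathbf Z/n\mathbf Z$ and $k$ in $\mathbf Z$, define

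$$z_r=\frac1{\sqrt n}\sum_{k=1}^n\xi_ke^{-2\pi\mathrm ikr/n},\qquad\Gamma=\frac1n\sum_r\mathbf E|z_r|^{2q},$$

$$\Phi_k(\xi)=\frac1{\Gamma\sqrt n}\sum_r|z_r|^{2q-2}z_r\,e^{2\pi\mathrm ikr/n}.$$

Each $\Phi_k$ is a real odd polynomial of degree at most $2q-1$ in $\xi$, and $\Phi$ commutes with cyclic shifts.

The number $n^q\Gamma$ is the sum of the nonnegative terms $\mathbf E\prod_{j\le q}\xi_{k_j}\xi_{k'_j}$ over the indices with $\sum k_j\equiv\sum k_j'$ modulo $n$. Keep only the terms where the $k_j$ are distinct and $k'$ is a permutation of $k$. This gives

$$\Gamma\ge q!\,2^{-q}\ge\Big(\frac q{2e}\Big)^q.$$

Oddness, Parseval's identity and shift invariance yield

$$\mathbf E\Phi_k=0,\qquad\mathbf E\,\xi_k\Phi_k=1,\tag{12}$$

as well as $\mathbf E\Phi_k^2=\Gamma^{-2}n^{-1}\sum_r\mathbf E|z_r|^{4q-2}$. Bonami's inequality, applied to the real and imaginary parts of $z_r$, gives $\mathbf E|z_r|^{4q-2}\le(4q)^{2q}$. Hence $\|\Phi_k\|_2\le(8e)^q$ and, by Bonami's inequality again,

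$$\|\Phi_k\|_p\le\Theta.\tag{13}$$

By Hölder's inequality,

$$\mathbf E\|\Phi\|_W=\frac1{\Gamma\sqrt n}\sum_r\mathbf E|z_r|^{2q-1}\le\sqrt n\;\Gamma^{-1/(2q)}\le\sqrt{\frac{2en}q}.\tag{14}$$

The conclusions (12)–(14) rest only on the expectations of $\Phi_k$, $\xi_k\Phi_k$, $\Phi_k^p$ and $|z_r|^{2q}$, which are polynomials of degree at most $2pq$. They therefore remain true when the $\xi_k$ are uniform signs that are only $2pq$-wise independent.

*Cheap signs.* We use random tables, in the spirit of [23]. For each prime $\ell$ among the first $2pq\lceil\log_2n\rceil$, draw independently a uniform $\ell$-periodic sequence with values in $\{0,1\}$. Let $s$ be the sum of these sequences. By the Cauchy–Schwarz inequality, and since the $j$-th prime is $O(j^2)$,

$$\|s\|_W\le\sum_\ell\sqrt\ell\le C(\log n)^4\le Cn^\gamma.$$

Consider a nonempty set of at most $2pq$ points of $\{1,\dots,n\}$, and one point $k$ of it. Each nonzero difference $k-k'$ has at most $\log_2n$ prime factors. So, modulo one of our primes, $k$ differs from all the other points of the set. The product of the signs $(-1)^{s(\cdot)}$ over the set thus has mean zero. This proves that $(-1)^{s(1)},\dots,(-1)^{s(n)}$ are uniform and $2pq$-wise independent.

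*Sampling.* Draw signs $\epsilon_k$ with mean $g(k)$, independently of $s$, and put $\xi_k=\epsilon_k(-1)^{s(k)}$. Conditionally on $\epsilon$, (12)–(14) apply. Hence

$$Y_k=\big((-1)^{s(k)}-1\big)\Phi_k(\xi)=\epsilon_k\xi_k\Phi_k-\Phi_k$$

satisfies $\mathbf EY_k=g(k)$ and $\|Y_k\|_p\le2\Theta$.

Take $m$ independent copies $(s_l,\xi^l)$ of $(s,\xi)$, and set $F_l=-\Phi(\xi^l)/m$. The sum in (11) is the mean of $m$ copies of $Y_k$. By the Marcinkiewicz–Zygmund and Markov inequalities, (11) fails with probability at most $n(C\Theta/\sqrt m)^p$. The probability that some $\|F_l\|_\infty$ exceeds $1$ is at most $nm(\Theta/m)^p\le n(\Theta/\sqrt m)^p$.

Both probabilities are at most $1/4$ for $m=\lceil C\Theta^2n^{2/p}\rceil$ with $C$ large, and this $m$ is $O(n^{4/p})=O(n^\gamma)$. By (14), $\sum_l\|F_l\|_W>4\sqrt{2en/q}$ with probability at most $1/4$. Some outcome avoids these three events. ∎

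### D. Proof of Proposition 6

Extend the angle $\theta$ by a constant on $[1,2]$, and write $\omega_m=\omega(2^{-m})$. Then $\omega_{m-1}\le2\omega_m$ and $\omega_m\le\pi/2$. We may assume $\theta\not\equiv0$, so that $\omega_m>0$.

Fix a smooth $\chi\ge0$ supported in $[1/2,2]$ with $\sum_{j\ge0}\chi(2^j\alpha)=1$ on $(0,1]$. Fix also a smooth real $\chi_1$ supported in $[1/4,4]$ and equal to $1$ on $[1/2,2]$.

*One dyadic window.* Fix $j$ in $\{0,\dots,I\}$ and let $\vartheta(x)=\theta(2^{-j}x)$ on $[0,2]$. We construct continuous functions $\vartheta_d$, for $-1\le d\le I-j$, affine between consecutive points of $2^{-d}\mathbf Z$, such that

$$|\vartheta-\vartheta_d|\le2\omega_{j+d}\quad\text{on }[0,2].\tag{15}$$

Since $\theta(0)=0$, we can start with $\vartheta_{-1}=0$.

Given $\vartheta_{d-1}$, the function $(\vartheta-\vartheta_{d-1})/(4\omega_{j+d})$ has values in $[-1,1]$. For each $r$ in $\{1,2,3\}$, apply Lemma 9, with exponent $\gamma/4$ and $n=2^{d+1}$, to its values at the nodes $(3k-r)2^{-d}$. The value at a node beyond $2$ is taken to be zero. With each pair $(F_l,s_l)$ obtained, associate

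$$F(x)=4\omega_{j+d}\sum_{k\in\mathbf Z}F_l(k)\,\Lambda(2^dx-3k+r),$$

$$\beta(x)=\frac\pi2\sum_{k\in\mathbf Z}s_l(k)\,\Pi(2^dx-3k+r),$$

where $\Pi$ is the trapezoid equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. On the support of the $k$-th term of $F$, one has $\beta=\frac\pi2s_l(k)$.

Let $\vartheta_d$ be the sum of $\vartheta_{d-1}$ and of the functions $(1-\cos2\beta)F$, over all $r$ and $l$. It is affine between nodes. By (11), it is within $\omega_{j+d}$ of $\vartheta$ at every node of $[0,2]$. The affine interpolant of $\vartheta$ is within $\omega_{j+d}$ of $\vartheta$, so (15) follows.

*Wiener norms.* The Fourier transforms of $\Lambda$ and $\Pi$ are $O(1/(1+v^2))$. By Poisson's formula, $\sum_ke^{\mathrm ikt}\Lambda(y-3k)$ is a series of exponentials in $y$ whose coefficients are absolutely summable, uniformly in $t$. The same holds for $\Pi$. Multiplication by an exponential preserves $\|\cdot\|_W$, so $\chi F$ and $\chi_1\beta$ belong to $\mathcal W$, and

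$$\|\chi F\|_W\le C\omega_{j+d}\|F_l\|_W,\qquad\|\chi F\|_\infty\le2\pi,\qquad\|\chi_1\beta\|_W\le CN^{\gamma/4}.$$

Apply Lemma 8 to every pair $(\chi F,\chi_1\beta)$ and concatenate. Rotations with real arguments commute, so we obtain a map $Z_j$ that acts as $D_j(x)R(\chi(x)\vartheta_{I-j}(x))$, up to the errors of Lemma 8. The matrix $D_j(x)$ is diagonal, and scalar for $x\ge1/4$.

*All the windows.* Consider

$$Z(\alpha)=Z_I(2^I\alpha)\cdots Z_1(2\alpha)Z_0(\alpha).$$

For a given $\alpha$, the factors with $2^j\alpha<1/4$ are applied first, and they act as diagonal matrices. The other factors act as scalars times rotations. Hence $Z(\alpha)$ acts as $R(\tilde\theta(\alpha))$ times a diagonal unitary matrix, where $\tilde\theta$ is the sum of the angles of the windows.

The sum $\sum_{j\le I}\chi(2^j\alpha)$ equals $1$ on $[1/N,1]$, and $|\theta|\le\omega_I$ on $[0,1/N]$. With (15), this gives $|\tilde\theta-\theta|\le3\omega_I$ on $[0,1]$.

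Lemma 8 has been used at most $CI^2N^{\gamma/4}$ times, each with error at most $CN^{\gamma/2}/\tau$. The total error is therefore at most $CN^\gamma/\tau$. The total time is at most

$$C\sum_{j=0}^I\sum_{d=0}^{I-j}\omega_{j+d}\sqrt{\frac{2^d}{d+1}}+CN^\gamma\tau.$$

Summing first over the pairs with $j+d=m$ gives the right-hand side of (8). Lemma 4 concludes the proof. ∎

## V. IF $B$ HAS A CONTINUOUS SPECTRUM

We now prove Proposition 3. Let $H=L^2(-\pi,\pi)$, and let $B$ and $J$ be the multiplications by $\mathrm iy$ and $\mathrm i\,\mathrm{sign}(y)$. Let $\phi_1$ be a smooth real even function of norm one, compactly supported in $(-\pi,\pi)\setminus\{0\}$, and let $\phi_2=J\phi_1$.

Then $\phi_1\perp\phi_2$, the operator $J$ commutes with $B$ and restricts to $M(1)$ on $\mathcal L_2$, and $\langle\phi_1,B\phi_2\rangle=-\int|y|\phi_1^2\ne0$.

### A. A slow system

Let $A=A^{\rm slow}$ be $-3\mathrm i$ on $\phi_1$, $-4\mathrm i$ on $\phi_2$ and zero on $\mathcal L_2^\perp$. Assumption 1 holds.

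For $\alpha$ in $[1/2,1]$, the formula $S_\alpha\psi(y)=\alpha^{-1/2}\psi(y/\alpha)$, with $\psi$ extended by zero, defines an isometry of $H$. It satisfies

$$S_\alpha(A+u\alpha B)=(S_\alpha AS_\alpha^*+uB)S_\alpha.$$

Thus $\langle\phi_2,\Upsilon_T^{u,\alpha}\phi_1\rangle=\langle S_\alpha\phi_2,U^\alpha S_\alpha\phi_1\rangle$, where $U^\alpha$ is the propagator of $S_\alpha AS_\alpha^*+uB$.

The maps $\alpha\mapsto S_\alpha\phi_j$ are Lipschitz, hence so is $\alpha\mapsto S_\alpha AS_\alpha^*$ in operator norm. By Duhamel's formula, $\alpha\mapsto\langle\phi_2,\Upsilon_T^{u,\alpha}\phi_1\rangle$ is $C(1+T)$-Lipschitz on $[1/2,1]$, whatever $u$ is.

For $L\ge\pi$, consider the target $R(\theta)$ whose angle vanishes on $[0,1/2]$ and then rises with slope $L$ up to $\pi/2$. Approaching it within $1/4$ requires $C(1+T)\pi/(2L)\ge1/2$. This proves item 2.

### B. A fast system

As in [11], we use a coupling without eigenvalues to send the state far away. Here the drift is bounded, and it holds a table of all the targets in that distant region.

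Let $\mathcal G$ be a countable family of Lipschitz functions $\mathbf R\to[0,1]$, compactly supported in $(0,2]$, whose restrictions are dense among the continuous functions $[0,1]\to[0,1]$ vanishing at $0$. Arrange them in a sequence $(g_m)_{m\ge1}$ in which each appears infinitely often. Inserting zero functions, we may assume that $g_m$ is $m$-Lipschitz and supported in $[1/m,2]$. Put

$$v_m=\exp(10^m),\qquad a(x)=\sum_mg_m(x/v_m).$$

The terms have disjoint supports. So $0\le a\le1$, the slope of $a$ tends to zero at infinity, and $a(x)=g_m(x/v_m)$ on $[v_m^{1/2},v_m]$.

Let $\mathsf a$ be the operator that multiplies $e^{\mathrm iky}$ by $a(k)$ for $k$ in $\mathbf Z$, and define

$$A=A^{\rm fast}=A^{\rm slow}+\tfrac12(1-\pi_2)(\mathsf aJ+J\mathsf a)(1-\pi_2).$$

The spectrum of $\mathrm iA$ on $\mathcal L_2^\perp$ lies in $[-1,1]$, so Assumption 1 holds. We use Section II-B with $A_0=0$ and $A_1(x)=e^{-xB}Ae^{xB}$.

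The operator $e^{B}$ shifts the Fourier basis. Hence $e^{-xB}\mathsf ae^{xB}-a(x)$ tends strongly to zero as $x\to+\infty$ along the integers. The same holds along the reals, because the sets $\{e^{rB}\psi:0\le r\le1\}$ are compact. Moreover, $A-\frac12(\mathsf aJ+J\mathsf a)$ has finite rank and $e^{xB}$ tends weakly to zero. Therefore

$$\big\|(A_1(x)-a(x)J)\pi_2\big\|\to0\qquad(x\to+\infty).\tag{16}$$

Fix $g$ in $\mathcal G$, and choose $n$ indices $m\ge n$ with $g_m=g$. During the time $\pi/2$, apply the constant relaxed control equal to the mean of the corresponding masses $\delta_{v_m}$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $\alpha\in[0,1]$.

The intervals $(v_m^{-2},v_m^{-1/2})$ are disjoint. So, for each $\alpha$, all the chosen indices but at most one fall into one of two cases:

- $\alpha\ge v_m^{-1/2}$, and then $A_1(\alpha v_m)\pi_2=g(\alpha)J\pi_2+o(1)$ by (16);
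- $\alpha\le v_m^{-2}$, and then $A_1(\alpha v_m)=A+o(1)$ and $g(\alpha)=0$.

On $\mathcal L_2$, the generator of (3) is thus $r_\alpha A+g(\alpha)J+o(1)$, where $r_\alpha\in[0,1]$ and $r_\alpha g(\alpha)=0$. Both $A$ and $J$ preserve $\mathcal L_2$. By Duhamel's formula, the propagator acts as a diagonal unitary matrix times $R(\frac\pi2g(\alpha))$, with error $o(1)$. Lemma 4 and the density of $\mathcal G$ give item 1. ∎

## VI. EXAMPLES

### A. Spin 1/2

Let $H=\mathbf C^2$, $A=\frac{\mathrm i}2\mathrm{diag}(1,-1)$ and $B=\frac12M(\mathrm i)$. With $A_0=0$, one finds

$$A_1(x)=\cos(x)A+\tfrac12\sin(x)M(1).$$

In this case the pulses can be made exact. Let $f=\hat\sigma_0$ be a real function in $\mathcal W$. Then $\sigma=-4\,\mathrm{Im}\,\sigma_0$ is odd, $\hat\sigma$ is supported in $[-4,4]$, and

$$\frac12\int\sin(xv)\sigma(v)\,dv=f(x)-f(-x)=f(x)\qquad(x\ge0).$$

The construction leading to (10) gives an even probability density $\rho$ and a number $t\le C\|f\|_W$ such that $|\sigma|\le t\rho$ and $\hat\rho=0$ on $[1/4,\infty)$. The constant relaxed control $\rho+\sigma/t$ realizes in time $t$ the map

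$$\exp\big(t\hat\rho(x)A+M(f(x))\big).$$

This is diagonal for $x\le1/4$ and equal to $R(f(x))$ for $x\ge1/4$. The free evolution is periodic, and conjugation by it turns $R(f)$ into $R(\mathrm if)$.

Lemma 7 therefore holds without error for real and for imaginary $f$, which are the only cases used afterward. So (8) holds with $\tau=1$ as soon as $\varepsilon>3\omega(1/N)$. Taking $\gamma<1/2-s$ and $N$ of order $\varepsilon^{-1/s}$ completes the proof of Proposition 2. ∎

### B. A molecule with two electronic surfaces

With a constant transition dipole, a vibrating molecule with two electronic states is modeled in $H=L^2(\mathbf R,\mathbf C^2)$ by

$$\mathrm iA=\begin{pmatrix}-\partial_y^2+V_1&0\\0&-\partial_y^2+V_2\end{pmatrix},\qquad\mathrm iB=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Suppose that $V_1\ge0$ and $V_2$ are bounded and Lipschitz. Let $\mathrm iA_0$ be $-\partial_y^2+V_1$ on both components. Then $\|\Omega\psi\|^2=\|\psi'\|^2+\|V_1^{1/2}\psi\|^2$, and Assumption 2 holds with $K=\|V_2'-V_1'\|_\infty$.

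For $V_1=2\tanh^2y$ and $V_2=\frac13+2\tanh^2(y-1)$, the spectrum of $\mathrm iA$ is $\{1,\frac43\}\cup[2,\infty)$. The two bound states are positive functions, hence are coupled by $B$. Assumption 1 holds, and $\mathcal T_\varepsilon(L)$ is of order $\sqrt{L/\log L}$, as for the spin.

## VII. CONCLUSIONS

### A. Comments on the results

The lower bounds hold for all integrable controls, and in particular for those of [1]. The upper bounds give up the amplitude constraint of [1], as they must in view of Section I-B. They rely on a random choice, and we have not tried to optimize the constants.

### B. Perspectives

For $1/4\le s<1/2$, the rate of Proposition 2 is proved optimal only for the spin $1/2$. For other systems, the error term of Lemma 7 is the obstacle. The planar rotor considered in [1] has a coupling with continuous spectrum and is not covered by Proposition 1. By Proposition 3, the order of its minimal time cannot follow from the non-resonance hypotheses alone.
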